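\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ca}{\mathcal A}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\ci}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\op}{\mathrm{op}}

\title{Optimal observation times for the aggregation of spectral densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask at which $n$ times a stationary Gaussian sequence should be observed in order to aggregate $N$ spectral densities for the Kullback-Leibler loss. On Sobolev classes, for fixed $N$, we find the optimal remainder in deviation for every set of times, and we construct optimal sets. If the true spectral density has regularity $r$ and the candidates have regularity $s$, consecutive observations give the rate $1/n$ if and only if $r\geq 1/2$ or $r+s\geq 1$. Optimal times give it if and only if $r\geq1/2$ or $s>1/2$. If the covariances are only assumed summable, no set of times chosen before the candidates gives a vanishing remainder. Once the times may depend on the candidates, the optimal remainder at confidence $1-e^{-x}$ is $\sqrt{N(\log N+x)/(n\log n)}$, provided that $N(\log N+x)\le n^{1-\varepsilon}$. It is attained by observing the sequence on Hilbert cubes.
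\end{abstract}

\maketitle

\section{Introduction}

In model selection aggregation \cite{Nem,Tsy}, one is given $n$ observations and a dictionary of deterministic candidates $f_1,\dots,f_N$ for an unknown function $f$. The goal is an estimator $\hat f$ which satisfies, with probability at least $1-e^{-x}$, a sharp oracle inequality:
\begin{equation}\label{eq:oracle}
D(f\|\hat f)\leq \min_{1\le k\le N}D(f\|f_k)+R.
\end{equation}
Our loss is the generalized Kullback-Leibler divergence $D(p\|p')=\int (p\log(p/p')-p+p')$. In the usual bounded models, the smallest possible remainder $R$ is of order $u/n$, where throughout the paper:
\[
u=\log N+x.
\]

For independent observations, optimal Kullback-Leibler bounds in expectation can be found in \cite{Yang,Lec}. Optimal bounds in deviation follow from $Q$-aggregation, see \cite{Rig,DRZ} for regression and \cite{Bel} for densities under the quadratic loss. Dictionaries with unbounded density ratios were recently treated in \cite{CLMQZ}.

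For spectral densities, Chang and Politis \cite{CP} aggregate lag window estimators under the quadratic loss. The work closest to ours is that of Butucea, Delmas, Dutfoy and Fischer \cite{BDDF}. From $n$ consecutive values of a stationary Gaussian sequence, they build a convex combination of the $\log f_k$ which satisfies \eqref{eq:oracle} with $R$ of order $u/n$, and they prove that this order is optimal. They assume that $\log f$ and all the $\log f_k$ lie in a Sobolev ball of order larger than $1/2$. The same order appears in the asymptotic equivalence theorem of \cite{GNZ}.

No regularity is needed to aggregate probability densities. It enters in \cite{BDDF} through the bias of the periodogram, which ignores all lags beyond $n$. But $n$ observations form about $n^2/2$ pairs, and other observation times would distribute these pairs differently among the lags. How much of the regularity assumption is due to the \emph{number} of observations, and how much to their \emph{position}?

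Sparse sets of times which cover many lags are classical in signal processing, as sparse rulers \cite{Mof} and nested arrays \cite{PV}. Their combinatorial counterparts are difference bases, see \cite{ST}. Eldar, Li, Musco and Musco \cite{ELMM} give non-asymptotic bounds for estimating a Toeplitz matrix from independent vectors read on a ruler. Without a rank constraint, they find that reading whole vectors nearly minimizes the total number of entries read. To our knowledge, the effect of the observation times on aggregation has not been studied, and the optimal remainder below regularity $1/2$ has not been published even for consecutive times.

Our first results concern bounded $\log f$ and $\log f_k$ with Sobolev regularities $r\ge0$ and $s\ge0$. For an arbitrary set of times, called a design, Theorem \ref{theo:any} and Proposition \ref{prop:any} express the optimal remainder through the number of pairs at each lag. Theorem \ref{theo:best} and Proposition \ref{prop:best} optimize over designs. For fixed $N$ and $x$, with $q=r+\max(r,s)$, the optimal orders are:
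\[
\begin{array}{l|c|c}
 & \text{consecutive times} & \text{best design}\\ \hline
r\ge 1/2 \text{ or } r+s\ge1 & 1/n & 1/n\\
s>1/2,\ r+s<1 & n^{-q} & 1/n\\
r<s=1/2 & n^{-q} & \sqrt{\log n}/n\\
\max(r,s)<1/2 & n^{-q} & n^{-2q/(2r+1)}
\end{array}
\]
In particular, for the dictionaries of \cite{BDDF}, a suitable design gives the remainder $u/n$ with no regularity of $f$ at all. We also determine the dependence of the two columns on $N$ and $x$, except in one range of the second column where a factor of at most $\sqrt{\log n}$ remains. Choosing the times sequentially cannot improve any exponent in that column, see Proposition \ref{prop:seq}.

We then replace regularity by the standard short memory condition, namely summability of the covariances. Here every design chosen before the dictionary has a remainder bounded away from zero. If the design may depend on the dictionary, Theorem \ref{theo:wiener} and Proposition \ref{prop:wiener} show that for $Nu\le n^{1-\varepsilon}$ the optimal remainder is of order:
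\[
\sqrt{\frac{N(\log N+x)}{n\log n}}.
\]
The size of the dictionary thus has a polynomial cost, while the effective sample size is $n\log n$. Up to a constant, this is the number of edges of a hypercube with $n$ vertices.

Section \ref{sec:not} fixes the notation. Section \ref{sec:agg} contains the procedure and the upper bounds, and Section \ref{sec:low} the lower bounds. The combinatorial constructions are in the Appendix.

\section{Notations}\label{sec:not}

Functions are real, even and $2\pi$-periodic. Integrals, the scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to the uniform probability on $[-\pi,\pi]$. Spectral densities are taken with respect to this probability, which leaves the loss unchanged. Under $\P_f$, the sequence $(X_t)_{t\in\Z}$ is centered Gaussian with $\E_f[X_tX_{t+j}]=\int f(y)\cos(jy)$.

Let $\phi_0=1$, let $\phi_j(y)=\sqrt2\cos(jy)$ for $j\ge1$, and put $a_j(\ell)=\langle \ell,\phi_j\rangle$. We use the norms:
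\[
\|\ell\|_{2,r}^2=\sum_{j\ge0}(1+j)^{2r}a_j(\ell)^2,\qquad
\|\ell\|_A=|a_0(\ell)|+\sqrt2\sum_{j\ge1}|a_j(\ell)|,
\]
and, for $r\geq 0$ and $L>0$, the classes:
\[
\cf_r(L)=\{e^g;\ \|g\|_\infty\le L,\ \|g\|_{2,r}\le L\},\qquad
\ca(L)=\{e^g;\ \|g\|_A\le L\}.
\]
For $r>1/2$, $\cf_r(L)$ is the class of \cite{BDDF} up to the value of $L$. The class $\cf_0(L)$ only imposes boundedness. By the Wiener-L\'evy theorem, the union of the $\ca(L)$ consists of the positive spectral densities with summable covariances. The letters $c,C$ denote positive constants depending only on $r,s,L$ and, where it appears, $\varepsilon$.

We recall the composition estimate $\|\Phi(\ell)\|_{2,r}\le C(r,\Phi,K)\|\ell\|_{2,r}$, valid if $\Phi$ is smooth, $\Phi(0)=0$ and $\|\ell\|_\infty\le K$. It is immediate for $r=0$. For $r>0$ it is \cite[Theorem 2.87]{BCD}, transferred to the circle by a cutoff. It gives:
\begin{equation}\label{eq:comp}
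f\in\cf_r(L)\Rightarrow\|f\|_{2,r}\le C,\qquad
\|v\|_\infty+\|v\|_{2,r}\le c\Rightarrow 1+v\in\cf_r(L).
\end{equation}
The norm $\|\cdot\|_A$ is submultiplicative and dominates $\|\cdot\|_\infty$. Hence $\|f\|_A\le e^L$ on $\ca(L)$, and $\|v\|_A\le c$ implies $1+v\in\ca(L)$.

A \emph{design} is a set $S\subset\Z$ with $n$ elements, and we observe $X_S=(X_t)_{t\in S}$. Its \emph{lag counts} are:
\[
w_j=\#\{t\in S;\ t+j\in S\},\qquad j\ge0.
\]
They satisfy $w_j\le w_0=n$ and $\sum_{j\ge1}w_j\le n^2/2$. Adding points can only increase them, so it will be enough to construct sets with at most $n$ points. Let $T_S(\ell)$ be the matrix with entries $\int\ell(y)\cos((t-t')y)$, for $t,t'\in S$. Then $X_S$ has covariance $T_S(f)$, and:
\begin{equation}\label{eq:toep}
\|T_S(\ell)\|_\op\le\|\ell\|_\infty,\qquad
\tr\big(T_S(\ell)T_S(\ell')\big)=\sum_{j\ge0}w_j\,a_j(\ell)a_j(\ell').
\end{equation}
The first relation follows from $\xi^TT_S(\ell)\xi=\int\ell(y)|\sum_t\xi_te^{ity}|^2$, and the second by grouping the entries according to $|t-t'|$.

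We always take $N\ge2$ and $x\ge2$, and we allow repetitions in the dictionary. The excess loss is $\ce_f(\hat f)=D(f\|\hat f)-\min_kD(f\|f_k)$. Fix a class for $f$ and a class for the candidates. We define $R_S$ as the infimum of the $\rho>0$ such that, for every dictionary, some estimator based on $X_S$ satisfies:
\[
\sup_f\P_f\big(\ce_f(\hat f)>\rho\big)\le e^{-x}.
\]
We define $R_n^*$ in the same way, but let the design depend on the dictionary and on an independent randomization. For $R_n^{\rm seq}$, each of the $n$ distinct times may also depend on the values already observed. Thus $R_n^{\rm seq}\le R_n^*\le\inf_SR_S$.

\section{Aggregation from an arbitrary design}\label{sec:agg}

\subsection{Aggregation procedure}

Write $g_k=\log f_k$ and $m_k=\int f_k$. For $\lambda$ in the simplex $\Lambda^+$ of $\R^N$, set $g_\lambda=\sum_k\lambda_kg_k$ and $m_\lambda=\int e^{g_\lambda}$. We use the penalized criterion of \cite{BDDF}:
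\begin{equation}\label{eq:H}
H(\lambda)=\sum_k\lambda_ky_k-m_\lambda-\frac12\pen(\lambda),\qquad
\pen(\lambda)=\sum_k\lambda_km_k-m_\lambda.
\end{equation}
In \cite{BDDF}, $y_k$ is the integral of $g_k$ against the periodogram. We need another estimate of $\langle g_k,f\rangle$.

Fix a set $E$ of lags with $w_j>0$. For a function $\ell$, let:
\[
A(\ell)=\sum_{j\in E}\frac{a_j(\ell)}{w_j}T_S(\phi_j),\qquad
V(\ell)^2=\sum_{j\in E}\frac{a_j(\ell)^2}{w_j}.
\]
The form $X_S^TA(\ell)X_S$ averages the available products at each lag, as in \cite{Par}. On a general design, a few large eigenvalues of $A(\ell)$ can spoil its deviations. Let $A'(\ell)$ be obtained by setting to zero the eigenvalues of modulus larger than $V(\ell)/\sqrt{2u}$, and put $Q(\ell)=X_S^TA'(\ell)X_S$.

\begin{lem}\label{lem:Q}
If $\|f\|_\infty\le e^L$, then with probability at least $1-2e^{-2u}$:
\[
\Big|Q(\ell)-\sum_{j\in E}a_j(\ell)a_j(f)\Big|\le 8e^L\sqrt u\,V(\ell).
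\]
\end{lem}

\begin{proof}
Put $\Sigma=T_S(f)$ and $\tau=2u$, and omit $\ell$ from the notation. By \eqref{eq:toep}, the sum in the statement equals $\tr(A\Sigma)$, and the Frobenius norm of $A$ is $\|A\|_F=V$. The moduli of the removed eigenvalues therefore sum to at most $\sqrt\tau V$. This gives $|\tr((A-A')\Sigma)|\le e^L\sqrt\tau V$.

For a symmetric matrix $M$ and a standard Gaussian vector $\xi$, we have $|\xi^TM\xi-\tr M|\le2\sqrt\tau\|M\|_F+2\tau\|M\|_\op$ with probability at least $1-2e^{-\tau}$, see \cite[Example 2.12]{BLM}. For $M=\Sigma^{1/2}A'\Sigma^{1/2}$, the right hand side is at most $4e^L\sqrt\tau V$. We conclude with $5\sqrt2<8$.
\end{proof}

Given $\rho>0$, put $\delta(\ell)=\sqrt\rho\,\|\ell\|+\rho$. Let $y\in\R^N$ minimize:
\begin{equation}\label{eq:LP}
\max_{k<l}\frac{|y_k-y_l-Q(g_k-g_l)|}{\delta(g_k-g_l)},
\end{equation}
which is a linear program. Let $\hat\lambda$ maximize the concave function \eqref{eq:H} on $\Lambda^+$. Our estimator is $\hat f=\exp(g_{\hat\lambda})$. Unlike the estimator of \cite{BDDF}, it depends on $x$, and on the classes through the choice of $E$ and $\rho$.

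\begin{prop}\label{prop:gen}
Assume that $\log f,g_1,\dots,g_N$ are bounded by $L$ in absolute value, and that for some $B>0$ every difference $\ell=g_k-g_l$ satisfies:
\begin{equation}\label{eq:cond}
\sqrt u\,V(\ell)+\Big|\sum_{j\notin E}a_j(\ell)a_j(f)\Big|\le B\,\delta(\ell).
\end{equation}
Let $B'=16e^LB$. Then $\ce_f(\hat f)\le(B'+e^LB'^2)\rho$ with probability at least $1-e^{-x}$.
\end{prop}

\begin{proof}
The bound of Lemma \ref{lem:Q} holds for all pairs $k<l$ outside an event of probability $N^2e^{-2u}\le e^{-x}$. When it does, the vector $(\langle g_k,f\rangle)_k$ gives \eqref{eq:LP} a value at most $B'/2$. So does the minimizer $y$, whence for all $k,l$:
\begin{equation}\label{eq:y}
|y_k-y_l-\langle g_k-g_l,f\rangle|\le B'\delta(g_k-g_l).
\end{equation}

The rest is the argument of \cite[Proposition 3.5]{BDDF}. Let $k^*$ minimize $D(f\|f_k)$, let $e_{k^*}$ be the corresponding vertex of $\Lambda^+$, and write $\hat g=g_{\hat\lambda}$. Taylor's formula gives:
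\[
m_\lambda-m_{\hat\lambda}-(\lambda-\hat\lambda)\cdot\nabla m_{\hat\lambda}\ge\tfrac12e^{-L}\|g_\lambda-\hat g\|^2.
\]
Averaging over the vertices yields $\pen(\hat\lambda)\ge\frac12e^{-L}\sum_k\hat\lambda_k\|g_k-\hat g\|^2$. With the first order condition at $\hat\lambda$, it also yields $H(\hat\lambda)-H(e_{k^*})\ge\frac14e^{-L}\|\hat g-g_{k^*}\|^2$. Set $d_k=\|g_k-g_{k^*}\|$, so that $\sum_k\hat\lambda_kd_k^2=\|\hat g-g_{k^*}\|^2+\sum_k\hat\lambda_k\|g_k-\hat g\|^2$. Using \eqref{eq:y}, we get:
\begin{align*}
\ce_f(\hat f)
&=\sum_k\hat\lambda_k\big(y_k-y_{k^*}-\langle g_k-g_{k^*},f\rangle\big)
-\tfrac12\pen(\hat\lambda)-\big(H(\hat\lambda)-H(e_{k^*})\big)\\
&\le\sum_k\hat\lambda_k\big(B'\rho+B'\sqrt\rho\,d_k-\tfrac14e^{-L}d_k^2\big)
\le(B'+e^LB'^2)\rho.\qedhere
\end{align*}
\end{proof}

\subsection{Applications}

\subsubsection{Sobolev classes}

Here $f\in\cf_r(L)$ and $f_k\in\cf_s(L)$, with $r,s\ge0$. Put $\sigma=\max(r,s)$ and $q=r+\sigma$. With the convention $u/0=\infty$, define:
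\[
b_j(u)=\min\Big((1+j)^{-r},\sqrt{u/w_j}\Big),\qquad
\rho_S(u)=\sup_{j\ge0}\ b_j(u)\min\big(b_j(u),(1+j)^{-s}\big).
\]
The number $b_j(u)$ measures the uncertainty on the $j$-th coefficient of $f$. The second factor measures how much of this uncertainty a candidate can exploit.

\begin{theo}\label{theo:any}
For every design $S$, we have $R_S\le C\rho_S(u)$.
\end{theo}

\begin{proof}
For $\rho>0$, put:
\begin{equation}\label{eq:E}
\beta_j=\max\big(\sqrt\rho,\rho(1+j)^s\big),\quad
E=\{j;\ (1+j)^{-r}>\beta_j\}=\{j;\ (1+j)^q<1/\rho\}.
\end{equation}
The inequality $b\min(b,(1+j)^{-s})\le\rho$ is equivalent to $b\le\beta_j$. Therefore:
\begin{equation}\label{eq:equiv}
\rho_S(u)\le\rho\iff w_j\ge u/\beta_j^2\ \text{ for all }j\in E.
\end{equation}
Take $\rho=\rho_S(u)$. We bound the first term of \eqref{eq:cond} by \eqref{eq:equiv}. We bound the second by the Cauchy-Schwarz inequality, \eqref{eq:comp}, and $(1+j)^{-r}\le\beta_j$ for $j\notin E$. Each term is at most:
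\[
C\Big(\sum_j\beta_j^2a_j(\ell)^2\Big)^{1/2}\le C\big(\sqrt\rho\,\|\ell\|+\rho\|\ell\|_{2,s}\big).
\]
Since $\|g_k-g_l\|_{2,s}\le2L$, Proposition \ref{prop:gen} applies.
\end{proof}

By \eqref{eq:equiv}, optimizing the design amounts to realizing prescribed lag counts with few points. The following variant of the nested arrays of \cite{PV} is proved in Section \ref{sec:designs}.

\begin{lem}\label{lem:nested}
Let $p\geq 1$ and $p\ge W_0\ge W_1\ge\dots\ge0$ be integers. There is a set with at most $2p+p^{-1}\sum_{j\geq 1}W_j$ points such that $w_j\ge W_j$ for all $j$.
\end{lem}

The resulting rate is:
\[
\psi_n(u)=\frac un+
\begin{cases}
0&\text{if }r\ge1/2\text{ or }s>1/2,\\
\sqrt{u\log n}/n&\text{if }r<s=1/2,\\
(u/n^2)^{q/(2r+1)}&\text{if }\sigma<1/2.
\end{cases}
\]

\begin{theo}\label{theo:best}
There is a design $S$, which does not depend on the dictionary, such that $R_S\le C\psi_n(u)$.
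\end{theo}

\begin{proof}
Let $\rho=C_1\psi_n(u)$ with $C_1\geq 16$ a large constant. By Theorem \ref{theo:any}, it suffices to achieve $\rho_S(u)\le\rho$. Since $\rho_S(u)\le1$, we may assume $\rho<1$, which forces $q>0$ and $n\ge16$.

With the notation \eqref{eq:E}, put $W_j=\lceil u/\beta_j^2\rceil$ on $E$ and $W_j=0$ elsewhere. This sequence is non-increasing, and $W_j\le2u/\beta_j^2$ because $\beta_j<1$ on $E$. From $|E|\le\rho^{-1/q}$ and $\rho\ge1/n$ we get:
\[
\sum_{j\in E}\beta_j^{-2}\le\min\Big(\frac{|E|}{\rho},\frac1{\rho^2}\sum_{j\in E}(1+j)^{-2s}\Big)\le
\begin{cases}
C\rho^{-2}&\text{if }r\ge1/2\text{ or }s>1/2,\\
C\rho^{-2}\log n&\text{if }r<s=1/2,\\
C\rho^{-(2r+1)/q}&\text{if }\sigma<1/2.
\end{cases}
\]
Here we used the first term of the minimum if $s\le r$, and the second if $s>r$. In each case $\sum_jW_j\le n^2/16$ once $C_1$ is large. Let $p=\lfloor n/4\rfloor$, so that $p\ge n/8\ge2u/\rho\ge W_0$. Lemma \ref{lem:nested} provides a set of at most $n$ points which satisfies \eqref{eq:equiv}.
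\end{proof}

\begin{rem}
The set constructed in Section \ref{sec:designs} is one block together with $\sum_{i\ge1}W_{ip}$ further points. For $r=0$ and $1/2<s<1$, this sum is $O(n^{2-2s})$. Moving this vanishing fraction of the observations out of the block improves the remainder from $n^{-s}$ to $1/n$.
\end{rem}

\subsubsection{Summable covariances}

Here $f$ and the $f_k$ belong to $\ca(L)$. Few lags matter for a given dictionary, but they need not have any arithmetic structure. Observing $W$ separate pairs at each lag of a set $E$ costs $2W|E|$ points. The next lemma, proved in Section \ref{sec:designs}, shows that a logarithmic factor can always be saved.

\begin{lem}\label{lem:cube}
Let $E$ be a finite set of positive integers, and let $d\ge1$ and $W\ge2^d$ be integers. There is a set with at most $3W|E|/d+2W3^d$ points such that $w_j\ge W$ for all $j\in E$.
\end{lem}

\begin{theo}\label{theo:wiener}
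Let $\varepsilon\in(0,1)$. If $Nu\le n^{1-\varepsilon}$, then:
\[
R_n^*\le C\sqrt{\frac{Nu}{n\log n}}.
\]
\end{theo}

\begin{proof}
Since $D(f\|f_1)\le C$, we may assume that $n$ is large. For a large constant $C_1$, set:
\[
\rho=C_1\sqrt{\frac{Nu}{n\log n}},\qquad
W=\Big\lceil\frac u\rho\Big\rceil,\qquad
d=\Big\lfloor\frac\varepsilon8\log_3n\Big\rfloor.
\]
Let $E=\{j;\ \max_k|a_j(g_k)|>\rho\}$, so that $|E|\le NL/\rho$. We have $1/\rho\ge n^{\varepsilon/2}/C_1$, hence $2^d\le W\le2u/\rho$ for large $n$. Moreover:
\[
\frac{3W|E|}d\le\frac{6Ln\log n}{C_1^2d},\qquad
2W3^d\le4n^{\varepsilon/8}\sqrt{un\log n}\le4n^{1-3\varepsilon/8}\sqrt{\log n}.
\]
Both are at most $n/2$ if first $C_1$ and then $n$ is large. Lemma \ref{lem:cube}, applied to $E\setminus\{0\}$, gives a design with $w_j\ge W$ on $E$. Notice that $w_0=n\ge W$ as well.

For $\ell=g_k-g_l$ we now have $\sqrt u\,V(\ell)\le\sqrt\rho\,\|\ell\|$. The second term of \eqref{eq:cond} is at most $2\rho\|f\|_A\le2e^L\rho$. Proposition \ref{prop:gen} concludes the proof.
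\end{proof}

\section{Lower bounds}\label{sec:low}

When $f$ is rougher than the dictionary, an estimator may do better than every candidate. The usual reduction to the case where $f$ belongs to the dictionary is then too weak, and we use the next lemma instead.

Given functions $v_1,\dots,v_M$, let $P^k$ be the law of the data (randomization, times and values) for the spectral density $1+v_k$. Let $P^0$ be this law for the spectral density $1$. We write $\KL$ for the divergence between laws, and $\bar v_G=|G|^{-1}\sum_{k\in G}v_k$.

\begin{lem}\label{lem:test}
Let $v_k,\ell_k$, $1\le k\le M$, be bounded by $1/2$ in absolute value and satisfy $\langle\ell_k,v_k\rangle-\|\ell_k\|^2\ge\Delta>0$. Assume that the dictionary contains all the $e^{\ell_k}$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $M=2$, $v_2=-v_1$, and $\KL(P^0,P^k)\le x/8$ for $k=1,2$.
\item[(b)] For some $1\le m\le M/16$, we have $\|\bar v_G\|^2\le\Delta/2$ whenever $|G|>m$, and $M^{-1}\sum_k\KL(P^k,P^0)\le\frac14\log(M/m)$.
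\end{enumerate}
Then every estimator satisfies $\max_kP^k(\ce_{1+v_k}(\hat f)\ge\Delta/2)>e^{-x}$.
\end{lem}

\begin{proof}
We have:
\[
D(1+v_k\|1)-D(1+v_k\|e^{\ell_k})=\langle\ell_k,v_k\rangle-\int(e^{\ell_k}-1-\ell_k)\ge\Delta.
\]
The map $p\mapsto D(p\|\hat f)-D(p\|1)$ is affine, and $D(1+v\|1)\le\|v\|^2$. So for every non-empty $G$:
\[
\frac1{|G|}\sum_{k\in G}\ce_{1+v_k}(\hat f)\ge\Delta+D(1+\bar v_G\|\hat f)-D(1+\bar v_G\|1)\ge\Delta-\|\bar v_G\|^2.
\]
The set $\hat G=\{k;\ \ce_{1+v_k}(\hat f)<\Delta/2\}$ therefore has at most one element in case (a), and at most $m$ in case (b).

By data processing, $\KL(P,P')\ge P(F)\log(1/P'(F))-\log2$ for any event $F$. In case (a), some $k$ has $P^0(k\notin\hat G)\ge1/2$. Hence $P^k(k\notin\hat G)\ge\frac14e^{-x/4}>e^{-x}$.

In case (b), draw $k$ uniformly. If the data have law $P^0$ independently of $k$, the event $\{k\in\hat G\}$ has probability at most $m/M$. If they have law $P^k$, its probability is therefore at most $1/4+\log2/\log(M/m)\le1/2$.
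\end{proof}

If the design is not sequential and $\|v_k\|_\infty\le1/2$, then:
\begin{equation}\label{eq:info}
\max\big(\KL(P^k,P^0),\KL(P^0,P^k)\big)\le\ci(v_k):=\sum_{j\ge0}\E[w_j]\,a_j(v_k)^2.
\end{equation}
Indeed, condition on $S$ and let $\nu_i\in[-1/2,1/2]$ be the eigenvalues of $T_S(v_k)$. The two divergences are $\frac12\sum_i(\nu_i-\log(1+\nu_i))$ and $\frac12\sum_i(\log(1+\nu_i)-\nu_i/(1+\nu_i))$. Both are at most $\sum_i\nu_i^2$, which \eqref{eq:toep} evaluates.

Below, $\eta>0$ is a small constant. All perturbations $v_k$ and $\ell_k$ will have size at most $C\eta$ in the norms which define their classes, so that $1+v_k$ and $e^{\ell_k}$ are admissible by Section \ref{sec:not}. To apply (a) to $(v,\ell)$ means to use the two pairs $\pm(v,\ell)$.

\subsection{Sobolev classes}

\begin{prop}\label{prop:any}
For every design $S$, we have $R_S\ge c\rho_S(x)$. Thus $R_S$ is of order $\rho_S(u)$ whenever $\log N=O(x)$.
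\end{prop}

\begin{proof}
Fix $j$, and let $b=b_j(x)$ and $a=\min(b,(1+j)^{-s})$. Take $v=\eta b\phi_j$ and $\ell=\eta a\phi_j/2$. Then $\ci(v)\le\eta^2x$, and Lemma \ref{lem:test}(a) applies with $\Delta=\eta^2ab/4$. The last claim follows from $\rho_S(u)\le(u/x)\rho_S(x)$.
\end{proof}

A design which knows the dictionary would concentrate on the lag $j$ used in this proof. To bound $R_n^*$, we spread the perturbation over many lags. Let $(\epsilon_j)$ be the Rudin-Shapiro signs \cite{Rud}, which satisfy:
\begin{equation}\label{eq:RS}
\Big|\sum_{j=1}^p\epsilon_je^{ijy}\Big|\le5\sqrt p\qquad\text{for all $p$ and $y$.}
\end{equation}
The next lemma is proved in Section \ref{sec:flat}.

\begin{lem}\label{lem:flat}
There is $C_0=C_0(\sigma)\geq 1$ with the following property. For all integers $J,M\ge1$, there are functions $z_1,\dots,z_M$ with $\int z_k=0$, $\|z_k\|=1$, $\|z_k\|_\infty\le C_0$ and $\|z_k\|_{2,t}\le C_0J^t$ for $0\le t\le\sigma$, such that for all $j$ and all non-empty $G$:
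\[
\frac1M\sum_{k=1}^Ma_j(z_k)^2\le\frac{C_0}J,\qquad
\|\bar z_G\|^2\le C_0\Big(\frac1{|G|}+\frac{\log M}J\Big).
\]
\end{lem}

\begin{prop}\label{prop:best}
Let $u\le n^{1/(2\sigma+1)}$. Then $R_n^*\ge c(u/n+\psi_n(x))$. Moreover $R_n^*\ge c\psi_n(u)$, except possibly when:
\begin{equation}\label{eq:window}
r<s\le1/2\quad\text{and}\quad x<\log N<2\log n.
\end{equation}
\end{prop}

In the range \eqref{eq:window}, the first bound is within a factor $C\sqrt{u/x}\le C\sqrt{\log n}$ of Theorem \ref{theo:best}. We do not determine the exact order there.

\begin{proof}
\emph{First step: the term $u/n$.} Lemma \ref{lem:test}(a), applied to the constant functions $v=\eta\sqrt{x/n}$ and $\ell=v/2$, gives $R_n^*\ge cx/n$. This proves the proposition for bounded $n$, so we assume that $n$ is large. Bounds involving $\log N$ are only needed when $N$ is large and $\log N>x$, since otherwise $u\le Cx$.

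Use Lemma \ref{lem:flat} with $M=N$ and $J=\lceil16C_0\log N\rceil$. Put $b=\eta\sqrt{\log N/n}$, $v_k=bz_k$ and $\ell_k=v_k/2$. The assumption on $u$ gives $\|v_k\|_{2,\sigma}\le C\eta$, and $w_j\le n$ gives $\ci(v_k)\le\eta^2\log N$. Lemma \ref{lem:test}(b) applies with $\Delta=b^2/4$ and $m=16C_0$. Hence $R_n^*\ge cu/n$.

\emph{Second step: the case $\sigma<1/2$.} For $\kappa\in\{x,\log N\}$, set:
\[
J=\big\lfloor(n^2/\kappa)^{1/(2r+1)}\big\rfloor,\quad
b=\eta J^{-r},\quad\theta=\tfrac12J^{r-\sigma},\quad
v_k=bz_k,\quad\ell_k=\theta v_k.
\]
These functions are admissible, and we may take $\Delta=\theta b^2/2\ge c(\kappa/n^2)^{q/(2r+1)}$. Since $a_0(z_k)=0$ and $\sum_{j\ge1}w_j\le n^2$, every design satisfies:
\[
\frac1M\sum_k\ci(v_k)\le\frac{C_0b^2n^2}J\le C\eta^2\kappa.
\]
For $\kappa=x$, take $M=1$ in Lemma \ref{lem:flat} and apply (a) to $(v_1,\ell_1)$. This gives $R_n^*\ge c\psi_n(x)$, and settles the case $\sigma=0$ entirely.

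For $\kappa=\log N$ and $\sigma>0$, take $M=N$. The identity
\[
(1+r-\sigma)(2\sigma+1)-(2r+1)=(\sigma-r)(1-2\sigma)\ge0
\]
shows that $\theta J\ge c(n^2/\kappa)^{1/(2\sigma+1)}\ge c\kappa(n/\kappa)^{1/(2\sigma+1)}$. As $n/\kappa\ge n^{2\sigma/(2\sigma+1)}$, we get $\theta J\ge8C_0\log N$ for large $n$. Hence $\|\bar v_G\|^2\le\Delta/2$ whenever $|G|>m:=8C_0/\theta$.

If $s\le r$, then $m$ is a constant. If $N\ge n^2$, then $m\le Cn^{2\sigma}\le n$ for large $n$. In both cases $m\le\sqrt N$, and (b) applies.

\emph{Third step: the case $r<s=1/2$.} If $N\ge n^2$, then $\psi_n(u)\le2u/n$. So it only remains to prove $R_n^*\ge c\sqrt{x\log n}/n$, and by the first step we may assume $x\le\log n$. Take $J$ as above with $\kappa=x$. Then $\log(J/n)$ is of order $\log n$. Put:
\[
v=\frac{\eta\sqrt x}n\sum_{j=1}^J\epsilon_j\phi_j,\qquad
\ell=\frac\eta{\sqrt{\log n}}\sum_{j=n+1}^J\frac{\epsilon_j}j\phi_j.
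\]
We have $\|v\|_{2,r}+\|\ell\|_{2,1/2}\le C\eta$. By \eqref{eq:RS} and summation by parts, also $\|v\|_\infty+\|\ell\|_\infty\le C\eta$. Every design has $\ci(v)\le\eta^2x$. Finally:
\[
\langle\ell,v\rangle\ge c\eta^2\frac{\sqrt{x\log n}}n,\qquad\|\ell\|^2\le\frac{\eta^2}{n\log n}.
\]
We conclude by Lemma \ref{lem:test}(a).
\end{proof}

\begin{cor}
For $S=\{1,\dots,n\}$ and $u\le n^{1/(2\sigma+1)}$, the remainder $R_S$ is of order $u/n+n^{-q}$.
\end{cor}

\begin{proof}
Here $w_j=(n-j)_+$. In $\rho_S(u)$, the lags $j<n/2$ contribute at most $2u/n$ and the others at most $(n/2)^{-q}$. The lag $n$ gives $\rho_S(x)\ge(n+1)^{-q}$. Apply Theorem \ref{theo:any} and Propositions \ref{prop:any} and \ref{prop:best}.
\end{proof}

\begin{rem}
Take $s=r$ and $\log N$ of order $n^{1/(2r+1)}$ in Proposition \ref{prop:best}. Since $D(f\|\hat f)\ge\ce_f(\hat f)$, no non-sequential design improves the estimation rate $n^{-2r/(2r+1)}$ on $\cf_r(L)$. The choice of times helps for aggregation although it does not help for estimation on the whole class.
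\end{rem}

A sequential design can look for times at which the conditional mean is unusually large, so the proof of \eqref{eq:info} does not apply to it. The next result shows that, for fixed $N$ and $x$, it gains at most a factor $\sqrt{\log n}$. We leave open whether a logarithmic gain occurs.

\begin{prop}\label{prop:seq}
Let $x\le n$. Then $R_n^{\rm seq}\ge cx/n$. If $\sigma<1/2$, we also have:
\[
R_n^{\rm seq}\ge c\Big(\frac x{n^2\log n}\Big)^{q/(2r+1)}.
\]
\end{prop}

\begin{proof}
For a constant spectral density, the observations are i.i.d.\ however the times are chosen. So the proof of the bound $cx/n$ is unchanged.

For the second bound, take $J,b,\theta$ as in the second step above, with $\kappa=x\log n$. Let $v=\pm bJ^{-1/2}\sum_{j=1}^J\epsilon_j\phi_j$ and $\ell=\theta v$. By Lemma \ref{lem:test}(a), it suffices to prove $\KL(P^0,P^k)\le C\eta^2x$ for either sign.

Let $t_1,\dots,t_n$ be the successive times, $Y_i=X_{t_i}$, and $\Gamma=(\gamma(t_i-t_l))_{i,l}$ with $\gamma(j)=\int v(y)\cos(jy)$. Then $|\gamma|\le b/\sqrt J$, and $\gamma$ vanishes at $0$ and outside $[-J,J]$. Given the randomization, the density of $Y$ is the product of its successive conditional densities. It is thus the Gaussian density with covariance $I+\Gamma$, where $\Gamma$ is evaluated at the selected times. Since $\|\Gamma\|_\op\le1/2$ and $\log\det(I+\Gamma)\le\tr\Gamma=0$, we get:
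\[
2\log\frac{dP^0}{dP^k}=\log\det(I+\Gamma)+Y^T\big((I+\Gamma)^{-1}-I\big)Y\le-Y^T\Gamma Y+2|\Gamma Y|^2.
\]
Under $P^0$, each $Y_i$ is standard Gaussian and independent of $t_1,\dots,t_i$ and $Y_1,\dots,Y_{i-1}$. So $Y^T\Gamma Y$ is centered, and $\KL(P^0,P^k)\le\E^0|\Gamma Y|^2$.

For $l\le n$ and $|j|\le J$, put $Z_{l,j}=\sum_{i\ge l}\gamma(t_l+j-t_i)Y_i$. Its coefficients are predictable, so $\E^0e^{\alpha Z_{l,j}}\le\exp(\alpha^2nb^2/(2J))$ for all $\alpha\in\R$. Each coordinate $(\Gamma Y)_m$ equals one of these variables: take the first $l$ with $|t_m-t_l|\le J$, and $j=t_m-t_l$. There are at most $3n^3$ of them, so the sub-Gaussian maximal inequality gives:
\[
\E^0|\Gamma Y|^2\le n\,\E^0\max_{l,j}Z_{l,j}^2\le C\frac{n^2b^2}J\log n\le C\eta^2x.\qedhere
\]
\end{proof}

\subsection{Summable covariances}

The saving in Lemma \ref{lem:cube} cannot be more than logarithmic, as the next lemma shows. It is proved in Section \ref{sec:designs}.

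\begin{lem}\label{lem:iso}
If $\Lambda$ is a finite set of powers of $n+1$, every design satisfies $\sum_{j\in\Lambda}w_j\le n\log_2n$.
\end{lem}

\begin{prop}\label{prop:wiener}
Let $f$ and the candidates range over $\ca(L)$. Then $R_S\ge c$ for every design $S$. If $Nu\le n\log n$, then:
\[
R_n^*\ge c\sqrt{\frac{Nu}{n\log n}}.
\]
\end{prop}

\begin{proof}
For the first claim, choose $j$ with $w_j=0$ and apply Lemma \ref{lem:test}(a) to $v=\eta\phi_j$ and $\ell=v/2$.

For the second, let $K=\lfloor N/2\rfloor$ and $p=\lceil(n\log_2n/(Ku))^{1/2}\rceil$. Choose disjoint sets $\Lambda_1,\dots,\Lambda_K$, each made of $p$ powers of $n+1$, and put:
\[
v_k=\frac\eta p\sum_{j\in\Lambda_k}\phi_j.
\]
These functions are orthogonal, with $\|v_k\|_A=\sqrt2\eta$ and $\|v_k\|^2=\eta^2/p$. We use the $2K$ spectral densities $1\pm v_k$ and the dictionary $e^{\pm v_k/2}$. Then $\Delta=\eta^2/(4p)$ has the required order. By Lemma \ref{lem:iso}, every possibly randomized design satisfies:
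\[
\frac1K\sum_{k=1}^K\ci(v_k)\le\frac{\eta^2n\log_2n}{Kp^2}\le\eta^2u.
\]
Let $\eta^2\le1/80$. If $x\ge u/10$, some $k$ has $\ci(v_k)\le x/8$, and we apply (a) to $(v_k,v_k/2)$. Otherwise $u>20$ and $\log N>9u/10$, so that $\log(2K/8)\ge u/2$. The average of any subfamily $G$ of the $\pm v_k$ has squared norm at most $4\Delta/|G|$. Hence (b) applies with $M=2K$ and $m=8$.
\end{proof}

\section{Appendix}

\subsection{Results on lag counts}\label{sec:designs}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
Take the block $\{-2p+1,\dots,0\}$ and, for each $i\ge1$, the cluster formed by the $W_{ip}$ largest integers of $((i-1)p,ip]$. For $j<p$, the block gives $w_j\ge p\ge W_j$. If $ip\le j<(i+1)p$ and $t$ is in the $i$-th cluster, then $t-j$ is in the block. Thus $w_j\ge W_{ip}\ge W_j$. By monotonicity, $\sum_{i\ge1}W_{ip}\le p^{-1}\sum_{j\ge1}W_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
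We use the standard decomposition into dissociated sets, see \cite[Section 4.5]{TV}. A set is dissociated if its subset sums are distinct. Every element of a finite set is a combination, with coefficients in $\{-1,0,1\}$, of the elements of a maximal dissociated subset. So a set with more than $3^d$ elements contains a dissociated subset of size $d$. Removing such subsets in turn, we split $E$ into at most $|E|/d$ of them and at most $3^d$ remaining lags.

The subset sums of a dissociated set of size $d$ form a Hilbert cube with $2^d$ points, in which each generator occurs as a difference at least $2^{d-1}$ times. For each of our dissociated sets, take $\lceil W/2^{d-1}\rceil$ disjoint translates of its cube. This uses at most $2W+2^d\le3W$ points per set. For each remaining lag $j$, take $W$ disjoint translates of $\{0,j\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
The sum counts the edges of the graph on $S$ which joins $t$ to $t+j$ for $j\in\Lambda$. Label the step from $t$ to $t\pm j$ by $\pm e_j\in\Z^\Lambda$. Along a simple cycle, the sum $(c_j)$ of the labels satisfies $|c_j|\le n$ and $\sum_jc_jj=0$. Its first non-zero coordinate would be divisible by $n+1$, so it vanishes. Summing labels from a base point therefore maps each connected component into the grid $\Z^\Lambda$, sending edges to edges. This map is injective, because the image $(c_j)$ of a vertex determines its offset $\sum_jc_jj$ from the base point.

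It remains to recall the edge-isoperimetric bound \cite{Har,BL} that $m$ points of a grid span at most $m\log_2m$ edges. Split the points by a hyperplane orthogonal to an axis into two non-empty parts, of sizes $m_1\le m_2$. The crossing edges form a matching. By induction, the number of edges is at most $m_1\log_2m_1+m_2\log_2m_2+m_1\le m\log_2m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}\label{sec:flat}

If $M\le J$, let $p=\lfloor J/M\rfloor\ge J/(2M)$ and $z_k=p^{-1/2}\sum_{i=1}^p\epsilon_i\phi_{(k-1)p+i}$. These polynomials have degree at most $J$ and disjoint spectra, and they are bounded by \eqref{eq:RS}. All the claims follow.

If $M>J$, we use smooth bumps, as in the lower bound of \cite{BDDF}. Fix a smooth $\chi$ on $\R$ with compact support in $(0,\pi)$, such that $\int_0^\pi\chi(y)\,dy=0$ and $\int_0^\pi\chi(y)^2dy=\pi$. For $|y|\le\pi$, put $\chi_i(y)=\chi(J|y|-(i-1)\pi)$, and let $z_k=\sum_{i=1}^J\Xi_{ki}\chi_i$, where $\Xi$ is an $M\times J$ matrix of signs. The $\chi_i$ have disjoint supports, $\|\chi_i\|^2=1/J$ and $|a_j(\chi_i)|\le C/J$. The bounds on the individual $z_k$ follow, using differentiation for integer $t$ and interpolation for other $t$.

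An $m\times J$ matrix of independent uniform signs has operator norm at most $C(\sqrt m+\sqrt J+\tau)$ with probability at least $1-2e^{-\tau^2}$, see \cite[Theorem 4.4.5]{Ver}. Apply this to $\Xi$ with $\tau=2$, and to each submatrix $\Xi_G$ formed by a set $G$ of rows with $\tau^2=|G|\log(4M)$. The total failure probability is at most $2e^{-4}+2/3<1$. So there is a choice of $\Xi$ with $\|\Xi\|_\op^2\le CM$ and $\|\Xi_G\|_\op^2\le C(J+|G|\log M)$ for all $G$. The two remaining claims then follow from:
\[
\sum_ka_j(z_k)^2\le\|\Xi\|_\op^2\sum_ia_j(\chi_i)^2\le\frac{CM}J,\qquad
\|\bar z_G\|^2\le\frac{\|\Xi_G\|_\op^2}{J|G|}.
\]
\qed

\begin{thebibliography}{99}
\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem{Bel} P. C. Bellec. Optimal exponential bounds for aggregation of density estimators. \emph{Bernoulli} 23, 2017.
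\bibitem{BL} B. Bollob\'as and I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11, 1991.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BDDF} C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. arXiv:1601.05686, 2016.
\bibitem{CP} C. Chang and D. Politis. Aggregation of spectral density estimators. \emph{Statist. Probab. Lett.} 94, 2014.
\bibitem{CLMQZ} S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40, 2012.
\bibitem{ELMM} Y. C. Eldar, J. Li, C. Musco and C. Musco. Sample efficient Toeplitz covariance estimation. arXiv:1905.05643, 2019.
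\bibitem{GNZ} G. K. Golubev, M. Nussbaum and H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Ann. Statist.} 38, 2010.
\bibitem{Har} L. H. Harper. Optimal assignments of numbers to vertices. \emph{J. Soc. Indust. Appl. Math.} 12, 1964.
\bibitem{Lec} G. Lecu\'e. Lower bounds and aggregation in density estimation. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{Mof} A. Moffet. Minimum-redundancy linear arrays. \emph{IEEE Trans. Antennas Propag.} 16, 1968.
\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. Lecture Notes in Math. 1738, Springer, 2000.
\bibitem{PV} P. Pal and P. P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.} 58, 2010.
\bibitem{Par} E. Parzen. On spectral analysis with missing observations and amplitude modulation. \emph{Sankhy\=a Ser. A} 25, 1963.
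\bibitem{Rig} P. Rigollet. Kullback-Leibler aggregation and misspecified generalized linear models. \emph{Ann. Statist.} 40, 2012.
\bibitem{Rud} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{ST} E. Schmutz and M. Tait. Cardinalities of $g$-difference sets. \emph{Integers} 25, A77, 2025.
\bibitem{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{Tsy} A. B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, Springer, 2003.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yang} Y. Yang. Mixing strategies for density estimation. \emph{Ann. Statist.} 28, 2000.
\end{thebibliography}

\end{document}
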